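# Square-Root Robust Counterparts for Classical Budget Uncertainty

Claude

*Autonomous unpublished manuscript*

For a constraint with $n$ binary uncertainty-affected variables, the standard robust counterpart under classical budget uncertainty has $\Theta(n)$ additional variables and constraints. Signed budget uncertainty with $K$ laminar aggregate sets was recently shown to need only $O(K)$. We ask how much of this gap is unavoidable. We give an exact mixed-binary counterpart of size $O(\sqrt n)$ for one classical budget, and of size $O(\sqrt{nK})$ for $K$ laminar classical budgets. For $K\le n/3$, these orders are optimal in the worst case among mixed-integer linear counterparts that are valid for every right-hand side. With one budget equal to a fixed fraction of $n$ and binary auxiliary variables, the lower bound holds for all distinct deviations. With $K$ budgets it holds for algebraically independent deviations, even if unbounded integer variables are allowed, and for suitable integer deviations if the auxiliary integer variables are binary. Our formulations have exponentially large coefficients, and we quantify why this is needed. Finally, we show that if the uncertainty-affected variables take values in $\{0,1,2\}$, even one signed budget can force mixed-binary counterparts to have linear size.

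*Key words:* Robust Optimization, Budget Uncertainty, Mixed-Integer Formulations, Laminar Families, Lower Bounds

---

## 1. Introduction

In robust optimization, an uncertain constraint is usually handed to a solver through a robust counterpart (RC), a finite system with auxiliary variables. For the classical budget set of Bertsimas and Sim (2004), the RC comes from duality and has one variable and one constraint for each of the $n$ uncertain coefficients.

Bertsimas et al. (2026) study *signed* budget sets, which bound sums of the coefficients over $K$ sets forming a laminar family. For binary uncertainty-affected variables they obtain an RC of size $O(K)$, independent of $n$, and they contrast it with the linear size of the standard RC. Their formulation, however, uses a resource that duality does not: auxiliary *binary* variables.

This raises a question. How small can an RC for the classical budget set be if it may use the same resource? The answer is $\Theta(\sqrt{nK})$ in the worst case, the geometric mean of the two known orders. Thus the standard RC is far from minimal, but the advantage of signed budgets cannot be removed by any reformulation.

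Earlier work on classical budgets strengthens the RC (Atamtürk 2006, Büsing et al. 2023), replaces it by cuts (Fischetti and Monaci 2012), or solves a sequence of nominal problems (Bertsimas and Sim 2003). Reductions to nominal problems for bounds on unscaled sums are given by Goerigk and Lendl (2021) and Yaman (2023). We know of no earlier exact RC of sublinear size for classical budgets with arbitrary deviations. General lower bounds for integer formulations (Kaibel and Weltge 2015, Cevallos et al. 2018) show that certain sets need very many inequalities unless enough auxiliary or integer variables are used. They do not address sets that already have linear-size formulations.

Several of our ideas have precedents. The construction combines aggregation of equations (Glover and Woolsey 1972) with a square-root block decomposition like that used for selection in annotated data streams (Chakrabarti et al. 2014). Counting sign patterns is standard in learning theory (Goldberg and Jerrum 1995). Fiorini et al. (2012) used algebraically independent data to bound extended formulations of polygons. Their parameter count does not suffice here, because one row of an RC already has $n$ free coefficients. Our argument is closer to the rigidity of triangular matrices (Pudlák and Vavřín 1991). It combines the zero-pattern argument of Rónyai et al. (2001) with the method of multiplicities (Dvir et al. 2013).

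Our contributions are as follows.

- For one classical budget we give an RC of size $8\sqrt n+O(\log n)$. If the deviations are distinct and $\Gamma=\lfloor\gamma n\rfloor$ for a fixed $\gamma\in(0,1)$, every mixed-binary RC has size $\Omega(\sqrt n)$.
- For $K$ laminar classical budgets we give an RC of size $O(\sqrt{nK})$. For every $K\le n/3$ we prove a matching lower bound for disjoint sets with generic deviations. This is a direct-sum result: separate budgets cannot share auxiliary variables and constraints so as to save more than a constant factor.
- We identify what compactness depends on. In particular, Bertsimas et al. (2026) ask whether their result extends to general integer variables. For mixed-binary RCs it does not, already for the values $\{0,1,2\}$.

*Outline* Section 2 treats one budget and Section 3 treats laminar budgets. Section 4 examines the sources of compactness, and Section 5 concludes. Proofs are in the appendices.

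*Notation* We write $[n]=\{1,\dots,n\}$ and $\alpha^+=\max\{\alpha,0\}$. Logarithms are to base 2.

## 2. Robust Counterparts with Classical Budget Uncertainty Sets

We consider one robust constraint
$$\mathbf a^\top\mathbf x+\mathbf b^\top\mathbf y\le\beta\qquad\forall\,\mathbf a\in\mathcal U,$$
with $\mathbf x\in\{0,1\}^n$ and nominal coefficients $\bar{\mathbf a}$. It is equivalent to $f(\mathbf x)\le t$, where
$$f(\mathbf x)=\max_{\mathbf a\in\mathcal U}(\mathbf a-\bar{\mathbf a})^\top\mathbf x,\qquad t=\beta-\mathbf b^\top\mathbf y-\bar{\mathbf a}^\top\mathbf x .$$

**DEFINITION 1.** An *RC* is a system of $m$ inequalities with real coefficients,
$$\mathbf A\mathbf x+\mathbf c\,t+\mathbf C\mathbf w+\mathbf D\mathbf z\le\mathbf g,\qquad \mathbf w\in\mathbb R^p,\quad \mathbf z\in\mathbb Z^d,\tag{1}$$
possibly with individual bounds on the entries of $\mathbf w$ and $\mathbf z$. For every $\mathbf x\in\{0,1\}^n$ and $t\in\mathbb R$, it must have a solution $(\mathbf w,\mathbf z)$ if and only if $f(\mathbf x)\le t$. Its *size* is $s=m+p+d$. It is *mixed-binary* if $\mathbf z\in\{0,1\}^d$, and *continuous* if $d=0$.

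Both the standard RC and those of Bertsimas et al. (2026) fit this definition. Size counts variables and constraints, not nonzeros or bits.

### 2.1. Standard Robust Counterpart

Given deviations $\eta_j\ge0$ and a budget $\Gamma\ge0$, the classical set is
$$\mathcal U=\Big\{\mathbf a\ \Big|\ a_j=\bar a_j+\eta_j\zeta_j,\ |\zeta_j|\le1,\ j\in[n],\ \sum_{j\in[n]}|\zeta_j|\le\Gamma\Big\}.$$
Since $\mathbf x$ is binary, linear programming duality gives
$$f(\mathbf x)=\min_{\theta\ge0}\ \{\Gamma\theta+\phi(\mathbf x,\theta)\},\qquad \phi(\mathbf x,\theta)=\sum_{j\in[n]}(\eta_j-\theta)^+x_j.\tag{2}$$
The standard RC linearizes each term of $\phi$ separately and has size $2n+2$.

### 2.2. Compact Robust Counterpart

Sort the deviations in nonincreasing order and cut the list into $r=\lceil n/L\rceil$ consecutive blocks of length $L$. Pad the last block with entries $\eta=x=0$. Write $\eta_{i,\ell}$ and $x_{i,\ell}$ for position $\ell$ of block $i$. Let $M=\sum_j\eta_j$ and $E=\lceil\log(n+1)\rceil$. Put $T_0=M$, $T_r=0$, and $T_i=\eta_{i,L}$ for $1\le i<r$. Define the linear functions
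$$N_i(\mathbf x)=\sum_{i'<i}\sum_{\ell\in[L]}x_{i',\ell},\qquad V_i(\mathbf x)=\sum_{i'<i}\sum_{\ell\in[L]}\eta_{i',\ell}\,x_{i',\ell}.$$
With binary variables $v_i,z_\ell,\kappa_e$ and nonnegative continuous variables $\mu_\ell,\pi_e$, consider
$$\begin{aligned}
&\textstyle\sum_i v_i=1,\qquad \sum_i T_iv_i\le\theta\le\sum_i T_{i-1}v_i, && &&\text{(3a)}\\
&\textstyle-2^L(1-v_i)\le\sum_\ell 2^{\ell-1}(z_\ell-x_{i,\ell})\le 2^L(1-v_i), && i\in[r], &&\text{(3b)}\\
&\textstyle\mu_\ell\ge\sum_i\eta_{i,\ell}v_i-\theta-M(1-z_\ell), && \ell\in[L], &&\text{(3c)}\\
&\textstyle\sum_e2^{e-1}\kappa_e\le N_i(\mathbf x)+n(1-v_i), && i\in[r], &&\text{(3d)}\\
&\pi_e\le\theta,\qquad\pi_e\le M\kappa_e, && e\in[E], &&\text{(3e)}\\
&\textstyle\tau\ge V_i(\mathbf x)-M(1-v_i)+\sum_\ell\mu_\ell-\sum_e2^{e-1}\pi_e, && i\in[r]. &&\text{(3f)}
\end{aligned}$$

**LEMMA 1.** *For $\mathbf x\in\{0,1\}^n$ and $\theta,\tau\in\mathbb R$, system (3) has a solution if and only if $0\le\theta\le M$ and $\tau\ge\phi(\mathbf x,\theta)$.*

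**THEOREM 1.** *For every $L\in[n]$, system (3) together with $\Gamma\theta+\tau\le t$ is a mixed-binary RC for the classical budget set. Its size is $5r+3L+4E+7$, which is $8\sqrt n+O(\log n)$ for $L=\lceil\sqrt n\,\rceil$.*

*Proof* See Appendix A.1. □

The variables $v_i$ select the block in which the threshold $\theta$ falls. Earlier blocks matter only through the two aggregates $N_i$ and $V_i$, and later blocks contribute nothing. Only the selected block must be treated term by term. Constraint (3b) copies it into $\mathbf z$, so all blocks share one set of $L$ linearization constraints.

**EXAMPLE 1.** For $n=10{,}000$ the standard RC has size 20,002. Theorem 1 gives size 863 with $L=100$. With $L=16$ it gives size 3,236, and no coefficient in (3b) exceeds $2^{16}$.

### 2.3. Lower Bound

**THEOREM 2.** *Suppose that the deviations are positive and distinct, that $\Gamma$ is an integer, and that $h=\min\{\Gamma,\lfloor(n-\Gamma)/2\rfloor\}\ge1$. Then the size $s$ of every mixed-binary RC satisfies*
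$$s\,(4s+\log h+1)\ge h.$$
*In particular, $s\ge(\tfrac12-o(1))\sqrt h$ as $h\to\infty$.*

*Proof* See Appendix B.3. □

Hence, for $\Gamma=\lfloor\gamma n\rfloor$ with fixed $\gamma\in(0,1)$, the minimum size of a mixed-binary RC is $\Theta(\sqrt n)$ for *every* choice of distinct positive deviations, for example $\eta_j=j$.

## 3. Robust Counterparts with Laminar Classical Budget Uncertainty Sets

Let $\mathcal P_1,\dots,\mathcal P_K$ be distinct nonempty subsets of $[n]$, any two of which are disjoint or nested. Then $K\le2n$. For budgets $\Gamma_k\ge0$, define
$$\mathcal U=\Big\{\mathbf a\ \Big|\ a_j=\bar a_j+\eta_j\zeta_j,\ |\zeta_j|\le1,\ j\in[n],\ \sum_{j\in\mathcal P_k}|\zeta_j|\le\Gamma_k,\ k\in[K]\Big\}.\tag{4}$$
Duality gives
$$f(\mathbf x)=\min_{\boldsymbol\lambda\ge\mathbf 0}\Big\{\sum_{k\in[K]}\Gamma_k\lambda_k+\sum_{j\in[n]}\Big(\eta_j-\sum_{k:\,j\in\mathcal P_k}\lambda_k\Big)^+x_j\Big\},\tag{5}$$
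and the standard RC has size $2n+K+1$.

### 3.1. Compact Robust Counterpart

**THEOREM 3.** *Every set of the form (4) has a mixed-binary RC of size $O(\sqrt{nK})$.*

*Proof* See Appendix A.2. □

Indices that belong to the same sets share a threshold in (5). The RC uses one copy of (3) for each such class of indices.

### 3.2. Lower Bound

Theorem 2 yields only $\Omega(\sqrt n)$. It leaves open whether $K$ budgets could be modeled jointly at nearly the cost of one. We rule this out, already for disjoint sets.

**ASSUMPTION 1.** The sets $\mathcal P_k$ are pairwise disjoint. The budgets are integers and satisfy $h\le\Gamma_k\le|\mathcal P_k|-2h$ for all $k$, where $h\ge1$ is an integer.

**THEOREM 4.** *Let Assumption 1 hold with $h=q^2$ for an integer $q\ge1$. Suppose that the deviations are positive and algebraically independent over $\mathbb Q$. Then every RC has size greater than $Kq/32$. This includes RCs with unbounded integer variables.*

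*Proof* See Appendix B.5. □

The proof restricts $f$ to many cubes on which it is affine. In a small RC, each of the resulting gradients lies in one fixed low-dimensional space, up to an error whose entries satisfy many rational relations. Differentiating with respect to the deviations turns these errors into matrices of low rank. A polynomial argument then shows that a low-dimensional space of matrices cannot approximate all the required targets.

Algebraic independence is not needed for mixed-binary RCs.

**COROLLARY 1.** *Under Assumption 1 with $h=q^2$, there is a nonzero polynomial $\Psi$ such that every mixed-binary RC has size greater than $Kq/32$ whenever $\boldsymbol\eta>\mathbf 0$ and $\Psi(\boldsymbol\eta)\ne0$. Moreover, for all $1\le K\le n/3$ there is a set (4), with integer budgets and integer deviations of $n^{O(1)}$ bits, whose mixed-binary RCs all have size at least $\sqrt{nK}/111$.*

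*Proof* See Appendix B.6. □

## 4. Sources of Compactness

### 4.1. Integer Variables and Large Coefficients

Formulation (3) differs from the standard RC in using binary variables and large coefficients. Both are needed.

**PROPOSITION 1.** *Let Assumption 1 hold, and let the deviations be positive and distinct.*

1. *Every continuous RC has $m\ge Kh$.*
2. *If the entries of $\mathbf A$ in (1) are integers of absolute value at most $W\ge1$, then $m\ge Kh/\log(2KhW+1)$.*

*Proof* See Appendix C.1. □

For example, take $K=1$, $\eta_j=j$, $\Gamma=\lfloor n/3\rfloor$ and $\log n\le L\le\sqrt n$. By Theorem 1 and Proposition 1, the minimum size of an RC whose matrix $\mathbf A$ has integer entries bounded by $2^L$ is $\Theta(n/L)$. So the trade-off in Example 1 is of optimal order.

### 4.2. Scaled and Unscaled Deviations

Signed budgets differ from classical ones in two ways: deviations keep their signs, and they are not divided by $\eta_j$. It is the second difference that affects size. To see this, let the sets $\mathcal P_k$ partition $[n]$.

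With unscaled absolute budgets $\sum_{j\in\mathcal P_k}|a_j-\bar a_j|\le\Gamma_k$, the worst-case deviation is $\sum_k\min\{\Gamma_k,\sum_{j\in\mathcal P_k}\eta_jx_j\}$, as for the sets of Goerigk and Lendl (2021). This has an RC of size $O(K)$.

With scaled signed budgets $|\sum_{j\in\mathcal P_k}\zeta_j|\le\Gamma_k'$, the lower aggregate bounds do not affect the maximum. Substituting $\zeta_j=2\zeta_j'-1$ shows that the worst-case deviation is $2f(\mathbf x)-\boldsymbol\eta^\top\mathbf x$, where $f$ belongs to (4) with $\Gamma_k=(\Gamma_k'+|\mathcal P_k|)/2$. After an affine change of $t$, Theorems 1–4 apply with these budgets.

### 4.3. General Integer Variables

Definition 1 extends to $\mathbf x\in\{0,1,2\}^n$ without other changes.

**THEOREM 5.** *Consider the signed budget set*
$$\mathcal U=\Big\{\mathbf a\ \Big|\ 0\le a_j\le2^j,\ j\in[n],\ \sum_{j\in[n]}a_j=2^n-1\Big\}.$$
*Every mixed-binary RC for $\mathbf x\in\{0,1,2\}^n$ has size at least $(n-1)/24$.*

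*Proof* See Appendix C.2. □

The same set has an RC of constant size for binary $\mathbf x$ (Bertsimas et al. 2026, Theorem 1). With one more admissible value, the RC obtained by duality becomes optimal up to a constant factor.

## 5. Conclusions

For binary uncertainty-affected variables and $K\le n/3$ laminar classical budgets, the worst-case minimum size of an RC is $\Theta(\sqrt{nK})$. It lies between the $O(K)$ of signed budgets and the $\Theta(n)$ of duality.

These results concern size only. We report no experiments and make no claim that (3) is solved faster than the standard RC. Long blocks would exceed floating-point precision, so any practical use would require short ones.

Two questions remain open. The first is whether the bound $\Omega(\sqrt{nK})$ holds for mixed-binary RCs with small explicit deviations when $K$ grows, as it does for $K=1$. The second is how the minimum size depends on $\Gamma$ when $\Gamma=o(n)$.

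## Appendix A: Proofs for the Compact Robust Counterparts

### A.1. Proofs of Lemma 1 and Theorem 1

Suppose $T_i\le\theta\le T_{i-1}$. Deviations in blocks before $i$ are at least $\theta$, and those in blocks after $i$ are at most $\theta$. Hence
$$\phi(\mathbf x,\theta)=V_i(\mathbf x)-\theta N_i(\mathbf x)+\sum_{\ell\in[L]}(\eta_{i,\ell}-\theta)^+x_{i,\ell}.\tag{6}$$

Take a solution of (3), and let $v_i=1$. By (3a), $0\le T_i\le\theta\le T_{i-1}\le M$. By (3b) and uniqueness of binary expansions, $z_\ell=x_{i,\ell}$ for all $\ell$. Then (3c) and $\mu_\ell\ge0$ give $\mu_\ell\ge(\eta_{i,\ell}-\theta)^+x_{i,\ell}$. By (3e), $\pi_e\le\theta\kappa_e$, so (3d) gives $\sum_e2^{e-1}\pi_e\le\theta N_i(\mathbf x)$. Now (3f) and (6) give $\tau\ge\phi(\mathbf x,\theta)$.

Conversely, let $0\le\theta\le M$ and $\tau\ge\phi(\mathbf x,\theta)$. Choose $i$ with $T_i\le\theta\le T_{i-1}$, and let $\mathbf v$ be the $i$th unit vector. Set $z_\ell=x_{i,\ell}$ and $\mu_\ell=(\eta_{i,\ell}-\theta)^+x_{i,\ell}$. Let $\boldsymbol\kappa$ be the binary digits of $N_i(\mathbf x)$, and set $\pi_e=\theta\kappa_e$. Constraints (3a), (3c) and (3e) hold, and so do the rows of (3b), (3d) and (3f) with index $i$. For $i'\ne i$:

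- (3b) holds because its middle term has absolute value below $2^L$;
- (3d) holds because $N_i(\mathbf x)\le n$;
- (3f) holds because $V_{i'}(\mathbf x)-M\le0\le V_i(\mathbf x)$.

This proves Lemma 1.

Since $\phi(\mathbf x,M)=0$, the minimum in (2) is attained in $[0,M]$, so the system in Theorem 1 is an RC. Counting the equation twice, (3) has $4r+L+2E+4$ inequalities. It has $r+2L+2E$ variables besides $\theta$ and $\tau$. Adding these two variables and one inequality gives the stated size. □

### A.2. Proof of Theorem 3

Group the indices into *cells* according to the sets that contain them. By laminarity, a cell is determined by the smallest set containing it, if there is one. So there are at most $K+1$ cells.

For each cell $\mathcal C$, write system (3) for the indices in $\mathcal C$, with $L=\lceil\sqrt{|\mathcal C|}\,\rceil$ and with its own variables $\theta_{\mathcal C},\tau_{\mathcal C}$. Add $\boldsymbol\lambda\ge\mathbf 0$ and
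$$\sum_k\Gamma_k\lambda_k+\sum_{\mathcal C}\tau_{\mathcal C}\le t,\qquad \theta_{\mathcal C}\le\sum_{k:\,\mathcal C\subseteq\mathcal P_k}\lambda_k\quad\text{for each cell }\mathcal C.$$
The function $\phi$ of a cell is nonincreasing in $\theta$, and it vanishes from that cell's value of $M$ onward. By Lemma 1 and (5), the system is an RC. Its size is $O(K+\sum_{\mathcal C}\sqrt{|\mathcal C|})$. This is $O(\sqrt{nK})$ by the Cauchy–Schwarz inequality and $K\le2n$. □

## Appendix B: Proofs of the Lower Bounds

We use twice that an affine space of dimension $k$ contains at most $2^k$ binary vectors. This holds because some $k$ coordinates determine all the others.

### B.1. Affine Pieces

**LEMMA 2.** *For every RC there is a family $\mathcal L$ of fewer than $2^{m+2p}$ functions*
$$\Lambda(\mathbf x,\mathbf z)=\mathbf u^\top\mathbf A\mathbf x+\mathbf v^\top\mathbf z+v_0,$$
*each with one associated condition $t\ge\Lambda$, $t\le\Lambda$ or $0\ge\Lambda$, that has the following property. For $\mathbf z$ within its bounds, the RC has a solution $\mathbf w$ if and only if all the conditions hold. Moreover, for each admissible $\mathbf x$ there are $\Lambda\in\mathcal L$ and an integer $\mathbf z$ within its bounds such that $f(\mathbf x)=\Lambda(\mathbf x,\mathbf z)$.*

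*Proof* Append the bounds on $\mathbf w$ to (1), which gives at most $m+2p$ rows. Consider the cone of nonnegative row combinations that eliminate $\mathbf w$. By Farkas' lemma, a solution $\mathbf w$ exists if and only if the combinations given by the extreme rays of this cone are satisfied. Distinct extreme rays have distinct nonempty supports, so there are fewer than $2^{m+2p}$. Scaling the coefficient of $t$ to $0$ or $\pm1$ gives the conditions.

For the last claim, take a solution with $t=f(\mathbf x)$. Some condition $t\ge\Lambda$ is tight, since otherwise $t$ could be decreased. □

### B.2. Test Points

Let Assumption 1 hold, with distinct positive deviations. In each set $\mathcal P_k$, sort the indices by decreasing deviation. Call the first $\Gamma_k$ indices *leading*. Split the next $2h$ into consecutive pairs, numbered $i\in[h]$. Let $\delta_{k,i}>0$ be the difference between the two deviations in pair $i$.

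Put $n'=Kh$. For $\boldsymbol\nu\in\{0,\dots,h\}^K$ and $\boldsymbol\xi\in\{0,1\}^{n'}$, define $\mathbf x(\boldsymbol\nu,\boldsymbol\xi)$ as follows:

- the first $\Gamma_k-\nu_k$ leading indices of $\mathcal P_k$ get the value 1;
- pair $i$ of $\mathcal P_k$ gets the values $(\xi_{k,i},\,1-\xi_{k,i})$;
- all other indices get the value 0.

The worst case uses the $\Gamma_k$ largest selected deviations in $\mathcal P_k$. These are the selected leading ones and one from each of the first $\nu_k$ pairs. Therefore
$$f(\mathbf x(\boldsymbol\nu,\boldsymbol\xi))=f_{\boldsymbol\nu}+\boldsymbol\gamma_{\boldsymbol\nu}^\top\boldsymbol\xi,\qquad(\boldsymbol\gamma_{\boldsymbol\nu})_{k,i}=\begin{cases}\delta_{k,i},&i\le\nu_k,\\0,&i>\nu_k,\end{cases}\tag{7}$$
where $f_{\boldsymbol\nu}$ is a constant. The vectors $\boldsymbol\gamma_{\boldsymbol\nu}$ span $\mathbb R^{n'}$. Also,
$$\mathbf A\mathbf x(\boldsymbol\nu,\boldsymbol\xi)=\mathbf A\mathbf x(\boldsymbol\nu,\mathbf 0)+\hat{\mathbf A}\boldsymbol\xi,\tag{8}$$
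where $\hat{\mathbf A}\in\mathbb R^{m\times n'}$ does not depend on $\boldsymbol\nu$. Each of its columns is a difference of two columns of $\mathbf A$.

### B.3. Proof of Theorem 2

Here $K=1$. For $\nu\in[h]$, form a list consisting of the zero function and all functions $\Lambda(\mathbf x(\nu,\boldsymbol\xi),\mathbf z)$ with $\Lambda\in\mathcal L$ and $\mathbf z\in\{0,1\}^d$. The list has at most $2^{m+2p+d}\le4^s$ members. By (8), each member is an affine function of $\boldsymbol\omega=\hat{\mathbf A}\boldsymbol\xi\in\mathbb R^m$.

Classify the vectors $\boldsymbol\xi$ by the signs of all pairwise differences within each of the $h$ lists. There are $H\le h\binom{4^s}{2}$ differences. By the standard bound on the number of faces of a hyperplane arrangement in $\mathbb R^m$, the number of classes is at most
$$\sum_{i=0}^m2^i\binom Hi\le(2H+1)^m\le(h\,16^s)^m.$$

Fix a class and a value $\nu$. By Lemma 2, the signs determine which $\mathbf z$ admit a feasible $t$. For each such $\mathbf z$, they determine which member of the list is the least feasible $t$. They also determine the smallest of these values, which is $f(\mathbf x(\nu,\boldsymbol\xi))$. So, by (7), $\boldsymbol\gamma_\nu^\top\boldsymbol\xi$ is an affine function of $\boldsymbol\omega$ on the class.

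The vectors $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_h$ form a basis, so $\boldsymbol\xi$ itself is an affine function of $\boldsymbol\omega$ on the class. The class therefore lies in an affine space of dimension at most $m$ and has at most $2^m$ elements. It follows that $2^h\le2^m(h\,16^s)^m$. Taking logarithms and using $m\le s$ gives the result. □

### B.4. Approximation in the Rank Metric

Let $n'=Nq$, and partition $[n']$ into $N$ blocks of size $q$. For $\boldsymbol\sigma\in\{0,1\}^N$, let $\mathbf P_{\boldsymbol\sigma}$ be the diagonal matrix whose diagonal entries equal $\sigma_i$ on block $i$.

**LEMMA 3.** *Let $\mathbf B:\mathbb R^m\to\mathbb R^{n'\times n'}$ be affine. Suppose that for every $\boldsymbol\sigma\in\{0,1\}^N$ there is a point $\mathbf u_{\boldsymbol\sigma}$ with $\operatorname{rank}(\mathbf B(\mathbf u_{\boldsymbol\sigma})-\mathbf P_{\boldsymbol\sigma})\le n'/16$. Then $m\ge N/18$.*

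*Proof* By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. Greedy selection thus gives a set $\mathcal E\subseteq\{0,1\}^N$ with $|\mathcal E|\ge e^{N/8}$ and pairwise distances at least $N/4$.

Let $\rho=\lfloor n'/16\rfloor$, $T=\lceil n'/8\rceil$ and
$$\mathbf Q_{\boldsymbol\sigma}(\mathbf u)=\mathbf B(\mathbf u)+\mathbf P_{\boldsymbol\sigma}-\mathbf I.$$
The matrix $\mathbf P_{\boldsymbol\sigma'}+\mathbf P_{\boldsymbol\sigma}-\mathbf I$ is diagonal. Its diagonal vanishes exactly on the blocks where $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ differ. Hence, for distinct $\boldsymbol\sigma,\boldsymbol\sigma'\in\mathcal E$,
$$\operatorname{rank}\mathbf Q_{\boldsymbol\sigma}(\mathbf u_{\boldsymbol\sigma})\ge n'-\rho,\qquad\operatorname{rank}\mathbf Q_{\boldsymbol\sigma}(\mathbf u_{\boldsymbol\sigma'})\le\tfrac34n'+\rho.$$

Choose a square submatrix of $\mathbf Q_{\boldsymbol\sigma}$ of order $n'-\rho$ that is nonsingular at $\mathbf u_{\boldsymbol\sigma}$. Its determinant $F_{\boldsymbol\sigma}(\mathbf u)$ is a polynomial of degree at most $n'$. At $\mathbf u_{\boldsymbol\sigma'}$ the submatrix has corank at least $n'/4-2\rho\ge n'/8$, and hence at least $T$. After constant invertible row operations, $T$ of its rows vanish at that point. So $F_{\boldsymbol\sigma}$ vanishes to order at least $T$ at $\mathbf u_{\boldsymbol\sigma'}$.

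Suppose that $\sum_{\boldsymbol\sigma\in\mathcal E}F_{\boldsymbol\sigma}R_{\boldsymbol\sigma}=0$ for polynomials $R_{\boldsymbol\sigma}$ of degree less than $T$. At $\mathbf u_{\boldsymbol\sigma}$, all terms other than $F_{\boldsymbol\sigma}R_{\boldsymbol\sigma}$ vanish to order at least $T$, while $F_{\boldsymbol\sigma}(\mathbf u_{\boldsymbol\sigma})\ne0$. So $R_{\boldsymbol\sigma}$ vanishes to order at least $T$ there, and must be the zero polynomial.

The linear map $(R_{\boldsymbol\sigma})\mapsto\sum F_{\boldsymbol\sigma}R_{\boldsymbol\sigma}$ is therefore injective. Its images have degree less than $n'+T$. Comparing dimensions gives
$$e^{N/8}\le|\mathcal E|\le\frac{\binom{m+n'+T-1}{m}}{\binom{m+T-1}{m}}=\prod_{i=0}^{m-1}\frac{n'+T+i}{T+i}\le9^m.$$
Since $8\ln9<18$, the result follows. □

### B.5. Proof of Theorem 4

We use the test points with $h=q^2$, so that $n'=Nq$ with $N=Kq$. The *rational rank* of a real vector is the dimension of the $\mathbb Q$-span of its entries. It is subadditive. Put $S=m+2p+d$.

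*Step 1: each gradient is close to the row space of $\hat{\mathbf A}$.* We claim that, for every $\boldsymbol\nu$,
$$\boldsymbol\gamma_{\boldsymbol\nu}=\hat{\mathbf A}^\top\mathbf u_{\boldsymbol\nu}+\mathbf e_{\boldsymbol\nu},\qquad\text{where }\mathbf e_{\boldsymbol\nu}\text{ has rational rank at most }S.\tag{9}$$
By Lemma 2, there are one function $\Lambda=\mathbf u^\top\mathbf A\mathbf x+\mathbf v^\top\mathbf z+v_0$ and a set $\Xi$ of at least $2^{n'-m-2p}$ vectors $\boldsymbol\xi$ such that
$$f(\mathbf x(\boldsymbol\nu,\boldsymbol\xi))=\Lambda(\mathbf x(\boldsymbol\nu,\boldsymbol\xi),\mathbf z(\boldsymbol\xi))$$
for some integer vectors $\mathbf z(\boldsymbol\xi)$. Let $\mathbf e=\boldsymbol\gamma_{\boldsymbol\nu}-\hat{\mathbf A}^\top\mathbf u$. By (7) and (8),
$$\mathbf e^\top(\boldsymbol\xi-\boldsymbol\xi')=\mathbf v^\top(\mathbf z(\boldsymbol\xi)-\mathbf z(\boldsymbol\xi')),\qquad\boldsymbol\xi,\boldsymbol\xi'\in\Xi.$$
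The differences $\boldsymbol\xi-\boldsymbol\xi'$ span a subspace of $\mathbb Q^{n'}$ of codimension at most $m+2p$. The $\mathbb Q$-linear map $\boldsymbol\xi\mapsto\mathbf e^\top\boldsymbol\xi$ sends this subspace into the $\mathbb Q$-span of the $d$ entries of $\mathbf v$. So the image of all of $\mathbb Q^{n'}$ has dimension at most $S$, which proves (9).

*Step 2: differentiation.* Number the $\delta_{k,i}$ as $\delta_1,\dots,\delta_{n'}$. They are differences over disjoint pairs of algebraically independent numbers, so they are algebraically independent. Extend them to a transcendence basis of $\mathbb R$ over $\mathbb Q$. In characteristic zero, derivations extend to algebraic field extensions (Lang 2002, Chapter VIII, §5). So the partial derivatives with respect to the $\delta_j$ extend to $\mathbb Q$-linear maps $\partial_j:\mathbb R\to\mathbb R$ that satisfy the product rule, with $\partial_j\delta_i=1$ for $i=j$ and $\partial_j\delta_i=0$ otherwise.

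For $\mathbf y\in\mathbb R^{n'}$, let $\mathbf J(\mathbf y)$ be the matrix with entries $\partial_jy_i$. The map $\mathbf J$ is additive and has two further properties.

- The rank of $\mathbf J(\mathbf y)$ is at most the rational rank of $\mathbf y$. Indeed, each rational relation among the entries of $\mathbf y$ also holds among the rows of $\mathbf J(\mathbf y)$.
- Let $\hat{\mathbf a}_1,\dots,\hat{\mathbf a}_m$ be the rows of $\hat{\mathbf A}$, written as columns. By the product rule,
$$\mathbf J(\hat{\mathbf A}^\top\mathbf u)-\sum_{i\in[m]}u_i\,\mathbf J(\hat{\mathbf a}_i)=\sum_{i\in[m]}\hat{\mathbf a}_i\,(\partial_1u_i,\dots,\partial_{n'}u_i),$$
and this matrix has rank at most $m$.

*Step 3: reaching all block patterns.* For $k\in[K]$ and $i\in[q]$, let block $(k,i)$ consist of the coordinates of pairs $(i-1)q+1,\dots,iq$ of $\mathcal P_k$. This gives $N$ blocks of size $q$. For $\boldsymbol\sigma\in\{0,1\}^{K\times q}$, define
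$$\nu^i_k(\boldsymbol\sigma)=(i-1+\sigma_{k,i})\,q,\qquad\mathbf G(\boldsymbol\sigma)=\sum_{i\in[q]}\boldsymbol\gamma_{\boldsymbol\nu^i(\boldsymbol\sigma)}.$$
By (7), the vector $\mathbf G(\boldsymbol\sigma)-\mathbf G(\mathbf 0)$ equals $\boldsymbol\delta$ on the blocks with $\sigma_{k,i}=1$ and is zero elsewhere. Hence
$$\mathbf J(\mathbf G(\boldsymbol\sigma))-\mathbf J(\mathbf G(\mathbf 0))=\mathbf P_{\boldsymbol\sigma}.$$

Summing $q$ instances of (9) gives $\mathbf G(\boldsymbol\sigma)=\hat{\mathbf A}^\top\mathbf u_{\boldsymbol\sigma}+\mathbf e$, where $\mathbf e$ has rational rank at most $qS$. Define the affine map
$$\mathbf B(\mathbf u)=\sum_{i\in[m]}u_i\,\mathbf J(\hat{\mathbf a}_i)-\mathbf J(\mathbf G(\mathbf 0)).$$
By Step 2,
$$\operatorname{rank}(\mathbf B(\mathbf u_{\boldsymbol\sigma})-\mathbf P_{\boldsymbol\sigma})\le m+qS\le2qs.$$
If $s\le N/32$, the right-hand side is at most $n'/16$. Lemma 3 then gives $m\ge N/18>s$, a contradiction. □

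### B.6. Proof of Corollary 1

Let $\mathcal S$ be the set of positive vectors $\boldsymbol\eta$ that admit a mixed-binary RC of size at most $Kq/32$. Such an RC has one of $2^{O(n)}$ formats, given by $(m,p,d)$ and by which bounds are present.

For each format, the existence of an RC is a first-order statement over $\mathbb R$. Let $\mathcal Z$ be the set of feasible vectors $\boldsymbol\zeta$ in (4). The statement says that there exist coefficients such that, for every binary $\mathbf x$ and every $t$:

- every solution $(\mathbf w,\mathbf z)$ and every $\boldsymbol\zeta\in\mathcal Z$ satisfy $\sum_j\eta_j\zeta_jx_j\le t$; and
- either a solution exists, or some $\boldsymbol\zeta\in\mathcal Z$ violates this inequality.

Binarity is expressed by equations $x_j^2=x_j$ and $z_i^2=z_i$. The formula has three quantifier blocks, and it involves $n^{O(1)}$ variables and polynomials of bounded degree. By quantifier elimination (Renegar 1992, Theorem 1.2), such a formula is equivalent to a Boolean combination of sign conditions on $2^{n^{O(1)}}$ polynomials in $\boldsymbol\eta$, each of degree $2^{n^{O(1)}}$. Let $\Psi$ be the product of the nonzero ones among these polynomials, over all formats.

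If $\boldsymbol\eta\in\mathcal S$ and $\Psi(\boldsymbol\eta)\ne0$, then $\mathcal S$ contains a neighborhood of $\boldsymbol\eta$. That neighborhood contains a point with algebraically independent coordinates, which contradicts Theorem 4. This proves the first claim.

The polynomial $\Psi$ does not vanish on all of $[\deg\Psi+1]^n$, so positive integer deviations of $n^{O(1)}$ bits suffice. Given $K\le n/3$, put $q=\lfloor\sqrt{n/(3K)}\rfloor\ge\frac12\sqrt{n/(3K)}$. Take $K$ disjoint sets of size $3q^2$, with $\Gamma_k=q^2$. Then $Kq/32\ge\sqrt{nK}/111$. □

## Appendix C: Proofs for the Sources of Compactness

### C.1. Proof of Proposition 1

For part 1, suppose that $m<Kh$, so that $\hat{\mathbf A}\mathbf v=\mathbf 0$ for some $\mathbf v\ne\mathbf 0$. The gradients in (7) span $\mathbb R^{n'}$. After changing the sign of $\mathbf v$ if necessary, we have $\boldsymbol\gamma_{\boldsymbol\nu}^\top\mathbf v>0$ for some $\boldsymbol\nu$.

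Let $\boldsymbol\xi$ be the indicator vector of the positive entries of $\mathbf v$. For small $\varepsilon>0$, the point $\boldsymbol\xi'=\boldsymbol\xi-\varepsilon\mathbf v$ lies in $[0,1]^{n'}$. A continuous RC defines a convex set. By (7), it is therefore solvable at the fractional point $\mathbf x(\boldsymbol\nu,\boldsymbol\xi')$ with $t=f_{\boldsymbol\nu}+\boldsymbol\gamma_{\boldsymbol\nu}^\top\boldsymbol\xi'$. By (8), it is also solvable at $\mathbf x(\boldsymbol\nu,\boldsymbol\xi)$ with the same $t$. But $t<f(\mathbf x(\boldsymbol\nu,\boldsymbol\xi))$, a contradiction.

For part 2, note that $\mathbf A\mathbf x$ determines $f(\mathbf x)$. So $\hat{\mathbf A}\boldsymbol\xi$ determines every $\boldsymbol\gamma_{\boldsymbol\nu}^\top\boldsymbol\xi$, and hence $\boldsymbol\xi$. Each entry of $\hat{\mathbf A}\boldsymbol\xi$ takes at most $2KhW+1$ values. Thus $2^{Kh}\le(2KhW+1)^m$. □

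### C.2. Proof of Theorem 5

Fix $x_n=1$, and let $\psi(\mathbf x)=\sum_{j<n:\,x_j=2}2^j$. For every $\mathbf a\in\mathcal U$,
$$\mathbf a^\top\mathbf x\le\sum_ja_j+\sum_{j:\,x_j=2}a_j\le2^n-1+\psi(\mathbf x).$$
Equality is attained by setting $a_j=2^j$ where $x_j=2$, setting $a_n=2^n-1-\psi(\mathbf x)\in[0,2^n]$, and setting all other entries to zero. So $f$ differs from $\psi$ by an affine function.

The proof of Lemma 2 does not use that $\mathbf x$ is binary. A mixed-binary RC therefore gives at most $4^s$ affine functions, one of which equals $\psi$ at each point of $\{0,1,2\}^{n-1}$. So $\psi$ agrees with a single affine function on a set $\mathcal X$ with $|\mathcal X|\ge3^{n-1}4^{-s}$.

Fix $\boldsymbol\sigma\in\{0,\dots,4\}^{n-1}$. All pairs $(\mathbf x,\mathbf x')\in\mathcal X^2$ with $\mathbf x+\mathbf x'=\boldsymbol\sigma$ have the same value of $\psi(\mathbf x)+\psi(\mathbf x')$. If $\sigma_j\ne2$, then $\sigma_j$ determines the unordered pair $\{x_j,x_j'\}$. If $\sigma_j=2$, that pair is $\{1,1\}$ or $\{0,2\}$, and it contributes $0$ or $2^j$, respectively. By uniqueness of binary expansions, the common value determines which case occurs for every such $j$.

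Only the order within each coordinate remains free, and only where $\sigma_j\in\{1,2,3\}$. Summing over $\boldsymbol\sigma$ gives
$$|\mathcal X|^2\le(1+2+2+2+1)^{n-1}=8^{n-1}.$$
Thus $16^s\ge(9/8)^{n-1}$, and $s\ge(n-1)\log(9/8)/4\ge(n-1)/24$. □
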